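# Opinion Dynamics on a Discrete Scale: Slow Convergence at Every Resolution in Networks of Bounded Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local interaction games give opposite answers to the question of whether connectivity helps a society settle. With two strategies and small noise, well-connected networks converge exponentially slowly. With continuous opinions, they converge in polynomial time. We study the intermediate case: the quadratic game with stubborn agents, with opinions on an unbounded scale $\delta\mathbb Z$ and asynchronous logit updates. Convergence time means relaxation time. Suppose that all agents have bounded effective resistance to the stubborn agents, and that the total stubbornness and $\log n$ are negligible compared with the largest bisection width of a subgraph. We prove that, for every fixed $\delta$ and every fixed noise level, the logarithm of the convergence time equals the cutwidth of the network up to a factor $O(\log n)$. With a fixed number of stubborn agents of fixed stubbornness, this logarithm is $\Theta(n)$ on bounded-degree expanders and $\Theta(n^{1-1/d})$ on grids of dimension $d\ge3$. On these two families, order $\sqrt{\log n}$ levels per unit of opinion are necessary and sufficient to recover the speed of the continuous game.

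## I. Introduction

Ratings, prices and survey answers are expressed on discrete scales, while models of opinion formation usually treat them as real numbers. One expects the difference to be harmless when the scale is much finer than the noise in individual decisions. We show that, in large networks, it can change the convergence time from polynomial to exponential.

Our starting point is a contrast observed by Ghaderi and Srikant [1]. In their continuous coordination game, the convergence time is given by an eigenvalue of a random walk, and expanders converge quickly. In the two-strategy games of Ellison [2] and Montanari and Saberi [3], well-connected networks are the slow ones. We ask which prediction applies to a scale with many levels.

### A. Related Work

For two strategies and small noise, the logarithm of the convergence time is governed by versions of the cutwidth [3]. Cutwidth bounds for the Ising model and for binary opinion games appear in [4], [5]. For continuous opinions, the noisy dynamics is a Gaussian Gibbs sampler, whose spectral gap is known exactly [6].

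On a discrete scale, the stationary law is the integer-valued Gaussian free field. In two dimensions and at large noise, it fluctuates like the continuous field [7], [8]. The closest result to ours is that of Göpfert and M. Mack's theory of confinement [9], which shows by expansion methods that the field on $\mathbb Z^3$ has positive surface tension at every temperature. That result concerns equilibrium on one lattice. Slow mixing or flatness of related integer height functions is known at low temperature [10], in sufficiently high dimension [11], and on sufficiently strong expanders [12]. To our knowledge, no exponential lower bound on the relaxation time was known at all temperatures, even on three-dimensional grids.

Our proof uses the duplication of variables of Ginibre [13], in the lattice form of Regev and Stephens-Davidowitz [14]. One step is an inequality of Lebowitz [15], which Lebowitz and Pfister [16] used to bound the Ising surface tension.

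### B. Contributions

Our main result, Theorem 2, holds for every network, resolution and noise level. It gives a lower bound on the convergence time that is exponential in the bisection width of any set of agents with bounded resistance to the stubborn agents, less a term for the total stubbornness. It needs no bound on degrees and no symmetry.

Theorem 3 is an upper bound for all networks in terms of recursive bisection. The two theorems give the cutwidth law stated in the abstract (Corollary 1). They match up to constants in the exponent on several standard families (Corollary 2). For bounded-degree expanders and grids of dimension at least three, we also find the order of the resolution at which continuous behavior returns (Corollary 3).

### C. Organization

Section II defines the model. Section III treats very fine scales, and Section IV treats a fixed resolution. Section V concludes. Proofs are in the appendices.

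### D. Basic notations

We write $|x|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, and $x_U$ for the restriction of $x$ to $U$. For a matrix $Q$, put $Q(x)=x^TQx$. The imaginary unit is $\mathrm i$.

## II. Model and Definitions

Let $\mathcal G(\mathcal V,\mathcal E)$ be a finite simple connected graph. As in [1], agent $i$ has degree $d_i$, a private opinion $x_i^0\in[0,1]$, a stubbornness $K_i\in[0,\infty]$, and a cost
$$J_i(x)=\tfrac12\sum_{j\sim i}(x_i-x_j)^2+\tfrac12K_i(x_i-x_i^0)^2 .$$
At least one $K_i$ is positive. Fully stubborn agents, those with $K_i=\infty$, stay at $x_i^0$. Let $V$ be the set of all other agents, and let $n=|V|\ge2$.

Put $w_i=d_i+K_i$. For $i,j\in V$, let $A_{ij}=1/w_i$ if $i\sim j$ and $A_{ij}=0$ otherwise. The convergence time of the continuous game is $T=1/(1-\lambda_A)$, where $\lambda_A$ is the largest eigenvalue of $A$.

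The matrix $L=\operatorname{diag}(w)(I-A)$ is symmetric and positive definite. Define
$$R_i=(L^{-1})_{ii},\qquad \kappa=L(\mathbf 1).$$
In the electrical network of [1], $R_i$ is the *effective resistance* from $i$ to the voltage sources. The *total stubbornness* $\kappa$ is $\sum_{i\in V}K_i$ plus the number of edges from $V$ to fully stubborn agents. Taking the trace of $(I-A)^{-1}$ gives
$$T\le\sum_{i\in V}w_iR_i.\tag{1}$$
The continuous equilibrium $x^*\in[0,1]^V$ satisfies $0\le Lx^*\le L\mathbf 1$ coordinatewise. Hence $L(x^*)\le\kappa$.

Fix a resolution $\delta\in(0,1]$ and an inverse noise level $\beta>0$. Each $i\in V$ revises its opinion at the times of an independent rate-one Poisson clock. It chooses $x_i\in\delta\mathbb Z$ with probability proportional to $e^{-\beta J_i(x)}$. The scale is not truncated, so noise may move an opinion outside $[0,1]$.

Write $h=x/\delta$, $c=x^*/\delta$ and $b=\beta\delta^2$. The dynamics is reversible with respect to
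$$\mu_c(h)\propto\exp\big(-\tfrac b2L(h-c)\big),\qquad h\in\mathbb Z^V .$$
Its *convergence time* is the inverse spectral gap
$$T_\delta=\sup_f\frac{\operatorname{Var}f}{\sum_{i\in V}\mathbb E\operatorname{Var}(f\mid h_j,\ j\ne i)},\tag{2}$$
where $f$ ranges over nonconstant functions in $L^2(\mu_c)$. Taking $f=h_i$ shows that $T_\delta\ge1$. For the same update rule with real opinions, the inverse gap is exactly $T$, for every $\beta$ [6].

## III. Fine Opinion Scales

A standard coupling shows that the continuous prediction is correct if the scale is refined as the network grows.

**Theorem 1.** *Let $w_{\max}=\max_{i\in V}w_i$. If $bw_{\max}\le1$, then*
$$\Big|\frac1{T_\delta}-\frac1T\Big|\le\exp\Big(-\frac{15}{bw_{\max}}\Big).$$

See Appendix A. For fixed $\beta$ and $w_{\max}$, order $\sqrt{\log T}$ levels per unit of opinion therefore suffice. At a fixed resolution the right side is a constant, and it eventually exceeds $1/T$.

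## IV. Impact of a Fixed Resolution

### A. Convergence time

For $U\subseteq V$ with $|U|\ge2$, call a partition of $U$ into two parts *balanced* if each part has at least $|U|/3$ elements. Let $\operatorname{bw}(U)$ be the least number of edges between the parts of a balanced partition, and put
$$W=\max_U\operatorname{bw}(U).$$

**Theorem 2.** *For every $b>0$ and $R\ge1$ there is $c_0=c_0(b,R)>0$ with the following property. For every network, all private opinions, and every $U\subseteq V$ with $|U|\ge2$ and $\max_{i\in U}R_i\le R$,*
$$T_\delta\ \ge\ \frac{\exp\big(c_0\operatorname{bw}(U)-2\beta\kappa\big)}{128\,n^{3/2}}.$$

For the upper bound, split $V$ recursively by balanced partitions until only single agents remain. Along each chain of sets from $V$ to a single agent, add the numbers of edges cut, and take the largest such sum. Let $W_{\rm rec}$ be the minimum of this quantity over all recursive splittings.

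**Theorem 3.** *For every network and all private opinions, with $R=\max\{1,\max_iR_i\}$,*
$$\log T_\delta\le C(b)\big[W_{\rm rec}+\log n\cdot\log(n+R+\kappa)\big].$$

The proofs are in Appendices B–E.

The cutwidth $\mathrm{CW}$ is the minimum, over orderings of $V$, of the largest number of edges between an initial segment and the rest of $V$. We have
$$W\le \mathrm{CW}\le W_{\rm rec}\le W\log_{3/2}n .$$
Indeed, every ordering has an initial segment that splits $U$ in a balanced way. Every recursive splitting defines an ordering and has depth at most $\log_{3/2}n$. Theorems 2 and 3 now give the following law.

**Corollary 1.** *Fix $\beta$ and $\delta$. Along any sequence of networks with $\max_iR_i=O(1)$ and $\kappa+\log n=o(W)$,*
$$\Omega(W)\le\log T_\delta\le O(W\log n).$$
*In particular, $\log T_\delta$ and $\mathrm{CW}$ agree up to a factor $O(\log n)$.*

### B. The bottleneck

When $b$ is small, each opinion wanders over many levels. Nevertheless, averages of many opinions stay close to levels of the scale. To move by one level, the population must either hold many such averages between levels or create an interface between two levels. We show that both events are exponentially unlikely.

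Fix $U$ and $R$ as in Theorem 2, and put
$$N=|U|,\qquad z=e^{-\pi^2R/b},\qquad \zeta=10^{-6}\min(b,1)\,z^6 .$$
Let $L_U$ be the inverse of the $U\times U$ submatrix of $L^{-1}$. Its eigenvalues $\lambda_j$ satisfy $\sum_j1/\lambda_j\le NR$. For $t>0$, let $P$ be the orthogonal projection of $\mathbb R^U$ onto the eigenspaces with $\lambda_j\le t$. Since $L_U$ is a Schur complement of $L$,
$$t\,|(I-P)x_U|^2\le L_U(x_U)\le L(x)\qquad(x\in\mathbb R^V).\tag{3}$$

The vector $Ph_U$ serves as the profile of averaged opinions. For $y$ in the range of $P$, define
$$H_y(x)=L(x)+t|Px_U-y|^2,\qquad Z_s(y)=\sum_{h\in\mathbb Z^V}e^{-sH_y(h)/2}.$$

**Lemma 1.** *Let $s\in[b/2,b]$. Let $h,h'\in\mathbb Z^V$ be independent, with laws proportional to $e^{-sH_y/2}$ and $e^{-sH_0/2}$, respectively. Put*
$$M=\mathbb E\big[h-h'\mid (h-h')\bmod 2\big],\qquad \psi_i=\frac{\mathbb E(-1)^{h_i}}{\mathbb E(-1)^{h'_i}} .$$
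*Then the denominators are positive, and:*

*(a)* $\displaystyle\frac{\partial}{\partial s}\log\frac{Z_s(0)}{Z_s(y)}=\tfrac12\,\mathbb EH_y(M)$.

*(b)* $\displaystyle\mathbb E(M_i-y_i)^2\ge\frac{z^4}{\pi^2}\,|\psi_i-e^{\mathrm i\pi y_i}|^2$ *for every $i\in U$.*

*(c)* $\displaystyle\mathbb E(M_i-M_j)^2\ge\frac{z^6}5\,|\psi_i-\psi_j|$ *for every edge $ij$ inside $U$.*

Part (c) is the central estimate. Its right side is *linear* in the difference across the edge. Summing it over edges therefore gives the size of a cut, whereas a quadratic bound would give only an electrical energy.

Define
$$Y(y)=\frac1N\sum_{i\in U}\cos\pi y_i,\qquad X(h)=Y(Ph_U),\qquad \Gamma(t)=\frac12\sum_{\lambda_j\le t}\log\frac{4t}{\lambda_j}.$$
The sign of $X$ records whether the averaged opinions lie mostly near even levels or near odd levels.

**Lemma 2.** *If $tN\le\operatorname{bw}(U)$ and $\Gamma(t)\le\zeta tN/2$, then*
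$$\mu_0(|X|\le0.09)\le2e^{-\zeta tN/2}.$$

**Lemma 3.** *Under the hypotheses of Lemma 2, for all private opinions,*
$$T_\delta\ge\frac{\exp(\zeta tN/4-2\beta\kappa)}{128\,N^{3/2}}.$$

Theorem 2 follows by finding an admissible $t$ of order $\operatorname{bw}(U)/N$.

### C. Scaling Laws

In this subsection, as in [1], the number of stubborn agents and their levels $K_i\in(0,\infty]$ are fixed as $n$ grows. Their locations and private opinions are arbitrary.

**Corollary 2.** *For every fixed $\beta>0$ and $\delta\in(0,1]$, the following estimates hold. For the random graphs, they hold with high probability.*

| Network | $T$ | $\log T_\delta$ |
|---|---|---|
| Ring, or bounded-degree tree | $O(n^2)$ | $O(\log^2n)$ |
| Grid $\{1,\dots,\ell\}^d$, fixed $d\ge3$ | $O(n)$ | $\Theta(n^{1-1/d})$ |
| Bounded-degree expander | $O(n)$ | $\Theta(n)$ |
| Small-world graph of [1], shortcut exponent $\alpha<2$ | $O(n)$ | $\Theta(n)$ |
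| Erdős–Rényi graph, $p=\lambda\log n/n$, fixed $\lambda>1$ | $O(n\log n)$ | $\Theta(n\log n)$ |
| Complete graph | $O(n^2)$ | $\Theta(n^2)$ |

Thus Ellison's ordering of the ring and the complete graph holds at every fixed resolution and noise level.

**Corollary 3.** *Fix $\beta$, and consider a family of bounded-degree expanders or of grids of a fixed dimension $d\ge3$. There are constants $0<c_1<c_2$ such that, as $n\to\infty$:*

- *if $1/\delta\le c_1\sqrt{\log n}$, then $T_\delta\ge\exp(n^{1/4})$;*
- *if $1/\delta\ge c_2\sqrt{\log n}$, then $T_\delta=(1+o(1))T$.*

Both corollaries are proved in Appendix F.

## V. Concluding Remarks

In networks of bounded resistance with little total stubbornness, the slow convergence found in [2], [3] requires neither two strategies nor small noise. A discrete scale is enough. The electrical network that describes the continuous equilibrium in [1] also supplies a condition under which the continuous convergence time becomes misleading.

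Our results have several limits. The constant $c_0$ is doubly exponentially small in $R/b$, although Lemma 3 gives a singly exponential constant when $L_U$ has few small eigenvalues. The lower bound concerns the relaxation time and does not address a prescribed initial profile. The unbounded scale matters, since on a finite scale and a bounded-degree graph sufficiently large noise makes the dynamics mix rapidly. Finally, the two-dimensional grid has resistances of order $\log n$ and is outside Corollary 1. Removing the factor $\log n$ in that corollary and finding the sharp constant in Corollary 3 remain open.

## Appendix A: Proof of Theorem 1

An update at $i$ samples $k\in\mathbb Z$ with weight $e^{-(k-m)^2/2\sigma^2}$. Here $\sigma^2=1/(bw_i)\ge1$, and $m$ equals $(Ah)_i$ plus a constant. By Poisson summation, the mean of this law is
$$g(m)=m+\sigma^2\frac{\theta'(m)}{\theta(m)},\qquad \theta(m)=1+2\sum_{k\ge1}e^{-2\pi^2\sigma^2k^2}\cos2\pi km .$$
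Therefore
$$|g'(m)-1|\le80\sigma^2e^{-2\pi^2\sigma^2}\le e^{-15\sigma^2}\le\varepsilon:=e^{-15/(bw_{\max})}.$$

The update law is stochastically increasing in $m$. Couple two copies of the dynamics with common clocks and monotone updates. After an update at $i$, their expected distance at $i$ is $|g(m)-g(m')|$.

Take $v>0$ with $Av\le\lambda_Av$, using a Perron vector on each component of $V$. Let $d(h,h')=\sum_iw_iv_i|h_i-h_i'|$. Then
$$\frac{d}{d\tau}\mathbb E\,d\le-\big(1-(1+\varepsilon)\lambda_A\big)\mathbb E\,d\le-(1/T-\varepsilon)\,\mathbb E\,d .$$
Let $\mathsf P_\tau$ be the semigroup of the dynamics. For Lipschitz $f$ we obtain $\operatorname{Var}(\mathsf P_\tau f)\le C_fe^{-2(1/T-\varepsilon)\tau}$. Lipschitz functions are dense in $L^2(\mu_c)$, so the spectral theorem gives $1/T_\delta\ge1/T-\varepsilon$.

For the reverse bound, take a nonzero $v\ge0$ with $Av=\lambda_Av$, and put $f(h)=\sum_iw_iv_ih_i$. Copies started at $\mathbf 1$ and $0$ remain ordered. The same computation, with $g'\ge1-\varepsilon$, gives
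$$\mathsf P_\tau f(\mathbf 1)-\mathsf P_\tau f(0)\ge f(\mathbf 1)\,e^{-(1/T+\varepsilon)\tau}.$$
The left side is $O(e^{-\tau/T_\delta})$, because both states have positive stationary mass. Hence $1/T_\delta\le1/T+\varepsilon$. ∎

## Appendix B: Proof of Lemma 1

We first recall standard facts about lattice Gaussians [17]. Let $Q$ be positive definite of order $n$, and put $\Theta_Q(a)=\sum_{h\in\mathbb Z^n}e^{-Q(h-a)/2}$. Then
$$e^{-Q(a)/2}\Theta_Q(0)\le\Theta_Q(a)\le\Theta_Q(0),\qquad \Theta_{Q/2}(0)\le2^{n/2}\Theta_Q(0).\tag{4}$$
The first inequality follows by pairing $h$ with $-h$, and the others follow from Poisson summation. If $h$ has law proportional to $e^{-Q(h)/2}$, then
$$\mathbb Ee^{k\cdot h}\le e^{Q^{-1}(k)/2},\qquad \mathbb Ee^{\mathrm ik\cdot h}\ge e^{-Q^{-1}(k)/2}.\tag{5}$$
For the first bound, complete the square and use (4). For the second, apply Poisson summation and then the first inequality of (4) on the dual lattice. In particular, the denominators in Lemma 1 are positive.

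Put $S=h+h'$ and $D=h-h'$. The pair $(S,D)$ ranges over all pairs of integer vectors with the same residue $\omega$ modulo 2. Moreover,
$$H_y(h)+H_0(h')=\tfrac12\big(H_y(S)+H_y(D)\big).$$
So **given $\omega$, the vectors $S$ and $D$ are independent and identically distributed**, with mean $M$. In particular, for bounded real $F$,
$$\mathbb E[F(S)F(D)]=\mathbb E\big[(\mathbb E[F(D)\mid\omega])^2\big]\ge0.\tag{6}$$

*Part (a).* Twice the derivative equals
$$\mathbb E[H_y(h)-H_0(h')]=\mathbb E\big[S^TLD+t\,(PS_U-y)\cdot(PD_U-y)\big]=\mathbb EH_y(M).$$

*A differential identity.* Let $v=e_i$ with $i\in U$, or $v=e_i-e_j$ with $ij$ an edge inside $U$. In both cases $L^{-1}(v)\le R$. For an edge, this holds because $(v\cdot x)^2\le L(x)$ and $R\ge1$. Define
$$\varphi(\alpha)=\mathbb Ee^{\mathrm i\alpha v\cdot h},\qquad\varphi_0(\alpha)=\mathbb Ee^{\mathrm i\alpha v\cdot h'},\qquad r=\varphi/\varphi_0 .$$
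These functions are $2\pi$-periodic, and $\varphi_0$ is real and even. Since $sH_0\ge(b/2)L$ as quadratic forms, (5) gives $z\le\varphi_0\le1$ on $[-\pi,\pi]$, and hence everywhere.

Independence of $h$ and $h'$ gives
$$\mathbb Ee^{\mathrm i\alpha v\cdot D}=\varphi_0^2\,r,\qquad \mathrm i\,\mathbb E\big[(v\cdot S)e^{\mathrm i\alpha v\cdot D}\big]=\varphi'\varphi_0-\varphi\varphi_0' .$$
Conditioning on $\omega$ in the second identity yields
$$\varphi_0^2\,r'=\mathrm i\,\mathbb E\big[(v\cdot M)e^{\mathrm i\alpha v\cdot D}\big].\tag{7}$$

*Part (b).* Take $v=e_i$. By these identities,
$$\Big|\frac d{d\alpha}\big(e^{-\mathrm i\alpha y_i}r(\alpha)\big)\Big|=\frac{\big|\mathbb E[(M_i-y_i)e^{\mathrm i\alpha D_i}]\big|}{\varphi_0(\alpha)^2}\le z^{-2}\sqrt{\mathbb E(M_i-y_i)^2}.$$
Integrate from $0$ to $\pi$, using $r(0)=1$ and $r(\pi)=\psi_i$.

*Part (c).* Take $v=e_i-e_j$ and put $u=1-\operatorname{Re}r$. The formula for a difference of cosines and (6) give
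$$\varphi_0(\alpha)u(\alpha)=\mathbb E\cos(\alpha v\cdot h')-\mathbb E\cos(\alpha v\cdot h)=2\,\mathbb E\Big[\big(\mathbb E[\sin(\tfrac\alpha2v\cdot D)\mid\omega]\big)^2\Big].\tag{8}$$
Thus $u\ge0$. Let $u^*=\max u$ and $a^2=\mathbb E(v\cdot M)^2$. By (7), Cauchy–Schwarz, and (8) at $2\alpha$,
$$|u'(\alpha)|=\frac{\big|\mathbb E[(v\cdot M)\sin(\alpha v\cdot D)]\big|}{\varphi_0(\alpha)^2}\le z^{-2}a\sqrt{u^*/2}.$$
The function $u$ is even and $2\pi$-periodic, and $u(0)=0$. Therefore $u^*\le\pi z^{-2}a\sqrt{u^*/2}$, which gives
$$u^*\le5z^{-4}a^2.\tag{9}$$

It remains to apply Lebowitz's argument [15]. Write $\sigma_k=\cos\pi h_k$ and $\sigma'_k=\cos\pi h'_k$. Then
$$(\sigma'_i+\sigma_i)(\sigma'_j-\sigma_j)=4F(S)F(D),\qquad F(x)=\cos\frac{\pi x_i}2\,\sin\frac{\pi x_j}2 .$$
By (6), the expectation of this product is nonnegative. Expanding it gives
$$\varphi_0(\pi)u(\pi)=\mathbb E\sigma'_i\sigma'_j-\mathbb E\sigma_i\sigma_j\ge\mathbb E\sigma'_i\;\mathbb E\sigma'_j\;(\psi_j-\psi_i).$$
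The same holds with $i$ and $j$ exchanged. Since $\mathbb E\sigma_i',\mathbb E\sigma_j'\ge z$, we get $u^*\ge z^2|\psi_i-\psi_j|$. Combining this with (9) proves (c). ∎

## Appendix C: Proof of Lemma 2

*Step 1: the cost of one profile.* Let $y$ be in the range of $P$, with $|Y(y)|\le0.1$. We claim that, for every $s\in[b/2,b]$,
$$\mathbb EH_y(M)\ge10^{-5}z^6tN.\tag{10}$$
Put $\eta_i=|\psi_i-e^{\mathrm i\pi y_i}|$ for $i\in U$.

Suppose first that $\sum_i\eta_i^2\ge10^{-4}N$. By (3), $H_y(x)\ge t|x_U-y|^2$ for all $x$. Lemma 1(b) then gives (10).

Suppose instead that $\sum_i\eta_i^2<10^{-4}N$. Let $\epsilon_i\in\{\pm1\}$ be the sign of the real number $\psi_i$, with either choice at zero. Then $|\psi_i-\epsilon_i|\le\eta_i$ and $|\epsilon_i-\cos\pi y_i|\le2\eta_i$. Consequently,
$$\Big|\frac1N\sum_i\epsilon_i\Big|\le0.1+0.02,$$
so each sign occurs at least $0.44N$ times. At most $4\cdot10^{-4}N$ indices have $|\psi_i|<1/2$. Hence, for every $\vartheta\in(-\frac12,\frac12)$, the set $\{i\in U:\psi_i>\vartheta\}$ defines a balanced partition of $U$. Integrating its cut size over $\vartheta$ gives
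$$\sum_{\text{edges }ij\text{ in }U}|\psi_i-\psi_j|\ge\operatorname{bw}(U)\ge tN .$$
Since $H_y(M)$ is at least the sum of $(M_i-M_j)^2$ over these edges, Lemma 1(c) gives (10).

Completing the square and using (4), we have for every $s>0$ and every $y$ in the range of $P$
$$\log\frac{Z_s(0)}{Z_s(y)}\ge\frac s2\min_{x\in\mathbb R^V}H_y(x)\ge\frac s4L_U(y)\ge0.\tag{11}$$
The middle inequality follows from (3) and the scalar bound $\lambda x^2+t(x-y)^2\ge\lambda y^2/2$, valid for $0<\lambda\le t$.

Now integrate Lemma 1(a) over $[b/2,b]$. When $|Y(y)|\le0.1$, (10) and (11) give $\log(Z_b(0)/Z_b(y))\ge2\zeta tN$. Averaging this bound with (11) yields
$$\frac{Z_b(y)}{Z_b(0)}\le\exp\Big(-\zeta tN-\frac b8L_U(y)\Big).\tag{12}$$

*Step 2: integration over profiles.* Let $m$ be the rank of $P$. If $m=0$, then $X=1$ and there is nothing to prove. Otherwise, let $h\sim\mu_0$, and let $\xi$ be an independent centered Gaussian vector in the range of $P$ with covariance $I/(bt)$. The density of $Ph_U+\xi$ is
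$$\Big(\frac{bt}{2\pi}\Big)^{m/2}\frac{Z_b(y)}{\Theta_{bL}(0)}\le\Big(\frac{bt}{2\pi}\Big)^{m/2}\frac{Z_b(y)}{Z_b(0)}.$$
Integrating (12) gives
$$\mathbb P\big(|Y(Ph_U+\xi)|\le0.1\big)\le e^{-\zeta tN}\prod_{\lambda_j\le t}\Big(\frac{4t}{\lambda_j}\Big)^{1/2}\le e^{-\zeta tN/2}.\tag{13}$$

Since $m\log2\le\Gamma(t)$, we have $m\le\zeta tN$. Thus $\mathbb E|\xi|^2=m/(bt)\le10^{-6}N$, and $|\xi|^2\le2\cdot10^{-6}N$ with probability at least $1/2$. The function $Y$ is $\pi/\sqrt N$-Lipschitz, so adding such a $\xi$ changes it by less than $0.01$. By independence, the left side of (13) is at least $\frac12\mu_0(|X|\le0.09)$. ∎

## Appendix D: Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* If $N<20$ or $\kappa>10^{-4}tN$, the claimed lower bound is less than $1$. We therefore assume $N\ge20$ and $\kappa\le10^{-4}tN$. We apply (2) to the indicator $f$ of $\{X>0\}$.

Define the exceptional set
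$$\mathcal B=\{|X|\le0.09\}\cup\bigcup_{i\in U}\big\{(Lh)_i^2\ge10^{-4}w_itN\big\}.$$
By (5), under $\mu_0$ the variable $(Lh)_i$ is sub-Gaussian with variance proxy $w_i/b$. Together with Lemma 2, this gives $\mu_0(\mathcal B)\le4Ne^{-\zeta tN/2}$.

By (4), $\mu_c(h)/\mu_0(h)\le e^{b\,c^TLh}$. Also, $bL(c)=\beta L(x^*)\le\beta\kappa$. Cauchy–Schwarz and (5) now give
$$\mu_c(\mathcal B)\le2\sqrt N\,e^{\beta\kappa-\zeta tN/4}.\tag{14}$$
If the right side exceeds $1/2$, the claimed bound is again less than $1$. So assume $\mu_c(\mathcal B)\le1/2$.

*The denominator of (2).* Suppose that $h$ and $h+\Delta e_i$ both lie outside $\mathcal B$, where $i\in U$. Since $L_{ii}=w_i$, we have $|\Delta|\le0.02\sqrt{tN/w_i}$. By (3),
$$\sum_{j\ne i}P_{ji}^2\le|(I-P)e_i|^2\le w_i/t .$$
Treating the $i$th cosine separately, we get
$$|X(h+\Delta e_i)-X(h)|\le\frac2N+\pi|\Delta|\sqrt{\frac{w_i}{tN}}<0.18 .$$
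The sign of $X$ therefore does not change. Updates outside $U$ do not affect $X$ at all.

The $i$th term of the denominator is half the probability that a stationary update at $i$ changes $f$. Such an update must start or end in $\mathcal B$. Hence the denominator is at most $N\mu_c(\mathcal B)$.

*The numerator of (2).* By (3), $|(I-P)\mathbf 1_U|^2\le\kappa/t$. Since $Y(y+\mathbf 1_U)=-Y(y)$,
$$|X(h+\mathbf 1)+X(h)|\le\pi\sqrt{\kappa/(tN)}<0.09 .$$
So adding $\mathbf 1$ to a state outside $\mathcal B$ reverses the sign of $X$.

One of the sets $\{X>0\}\setminus\mathcal B$ and $\{X<0\}\setminus\mathcal B$ has mass at least $1/4$. Call it $E$. The identity
$$\mu_c(h)^2=e^{b\kappa}\mu_c(h+\mathbf 1)\,\mu_c(h-\mathbf 1)$$
and Cauchy–Schwarz give $\mu_c(E+\mathbf 1)\ge e^{-b\kappa}\mu_c(E)^2$. Since $b\le\beta$, it follows that $\operatorname{Var}f\ge e^{-\beta\kappa}/64$. Combining this with (14) proves the lemma. ∎

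*Proof of Theorem 2.* We may assume $t_0=\operatorname{bw}(U)/N>0$. We have
$$\int_0^\infty\frac{\Gamma(t)}{t^2}\,dt=\frac{1+\log4}2\sum_j\frac1{\lambda_j}<2NR .$$
If $\Gamma(t)>\zeta tN/2$ held throughout $[e^{-4R/\zeta}t_0,\,t_0]$, this integral would be at least $2NR$. Some $t$ in that interval therefore satisfies the hypotheses of Lemma 3. The theorem follows with $c_0=\frac\zeta4e^{-4R/\zeta}$. ∎

## Appendix E: Proof of Theorem 3

We separate the two parts of each partition by conditioning on auxiliary Gaussian variables. This device is used for mixing estimates in, for example, [18].

For $U\subseteq V$, let $\mathcal C(U)$ be the following class of laws on $\mathbb Z^U$. Each is proportional to $e^{-bQ(h-a)/2}$, with an arbitrary center $a$. The matrix $Q$ is the $U\times U$ submatrix of $L$, with $2$ added to $Q_{ii}$ for each edge from $i$ to $V\setminus U$. Let $T(U)$ be the supremum of (2) over this class. Then $T_\delta\le T(V)$, and $T(U)=1$ if $|U|=1$.

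Let $U=U_1\cup U_2$ be a partition cutting $k$ edges. We show that
$$T(U)\le e^{Ck}(n+R+\kappa)^{C}\max\{T(U_1),T(U_2)\},\tag{15}$$
where $C$ depends only on $b$. Iterating (15) proves the theorem. If $k=0$, (15) follows from tensorization of the spectral gap, so let $k\ge1$.

*Step 1: separating the parts.* Let $h$ have a law in $\mathcal C(U)$, and let $\partial$ be the set of endpoints of cut edges. For each cut edge $ij$, observe $h_i+h_j$, $h_i$ and $h_j$, each with independent Gaussian noise of variance $1/b$. Write the observations as
$$y=Bh_\partial+\xi\in\mathbb R^{3k}.$$
We have $I\preceq B^TB\preceq4kI$. Conditioning on $y$ adds $B^TB$ to $Q$, which cancels the entries of $Q$ on the cut edges. The conditional law is thus a product of a member of $\mathcal C(U_1)$ and a member of $\mathcal C(U_2)$.

*Step 2: a variance bound.* Both $Q$ and $Q+B^TB$ are diagonally dominant, have trace at most $3n^2+\kappa$, and have least eigenvalue at least $1/(nR)$.

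Consider the lattice Gaussian defined by any such matrix $Q'$ and any center $a$. After an integer translation, $|a_i|\le1/2$ for all $i$, so $Q'(a)\le\operatorname{tr}Q'/2$. By (4),
$$\mathbb Ee^{bQ'(h-a)/4}=\frac{\Theta_{bQ'/2}(a)}{\Theta_{bQ'}(a)}\le2^{n/2}e^{b\operatorname{tr}Q'/4}.$$
Jensen's inequality shows that the covariance matrix of $h$, and also its conditional covariance given $y$, has trace at most
$$\Lambda=nR\,(2n/b+3n^2+\kappa).$$

*Step 3: the law of $y$ is nearly log-concave.* Let $e^{-F(x)}$, $x\in\mathbb Z^\partial$, be the law of $h_\partial$. The function $(h,q)\mapsto Q(h-q\mathbf 1-a)$ is submodular on $\mathbb Z^U\times\mathbb Z$, because $Q$ has nonpositive off-diagonal entries and nonnegative row sums. Summing out coordinates preserves log-supermodularity [19]. Hence $(x,q)\mapsto F(x-q\mathbf 1)$ is submodular, which means that $F$ is $L^\natural$-convex.

Such functions are integrally convex [20, Ch. 7]. That is, $F$ has a convex extension $\bar F$ to $\mathbb R^\partial$ with the following property. For every $x$, we have $\bar F(x)=\mathbb EF(\tilde x)$ for some random vector $\tilde x$ with mean $x$ and $\tilde x_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$.

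The function
$$\Phi(y)=\min_{x\in\mathbb R^\partial}\Big[\bar F(x)+\frac b2|y-Bx|^2\Big]$$
is convex, and
$$e^{-bk}\le e^{\Phi(y)}\sum_{x\in\mathbb Z^\partial}e^{-F(x)-b|y-Bx|^2/2}\le\big(1+\sqrt{2\pi/b}\big)^{2k}.$$
For the lower bound, round the minimizer randomly as above. This increases the expected objective by at most $3bk/4$. For the upper bound, use that the objective is $b$-strongly convex in $x$ and that $|\partial|\le2k$.

The density of $y$ is therefore within a factor $e^{Ck}$ of a log-concave probability density. The Poincaré constant of a log-concave law is at most an absolute constant times the trace of its covariance [21]. Comparing the two densities, we conclude that the law of $y$ has Poincaré constant
$$C_P\le e^{C'k}(4k\Lambda+3k/b).$$

*Step 4: conclusion.* For bounded $f$, we have $\nabla_y\mathbb E[f\mid y]=b\operatorname{Cov}(f,Bh_\partial\mid y)$. By Step 2, its squared norm is at most $4b^2k\Lambda\operatorname{Var}(f\mid y)$. The law of total variance gives
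$$\operatorname{Var}f\le(1+4b^2k\Lambda C_P)\,\mathbb E\operatorname{Var}(f\mid y).$$
By Step 1 and tensorization,
$$\mathbb E\operatorname{Var}(f\mid y)\le\max\{T(U_1),T(U_2)\}\sum_{i\in U}\mathbb E\operatorname{Var}(f\mid y,\ h_j,\ j\ne i).$$
Removing $y$ from the conditioning can only increase each term of the sum. This proves (15). ∎

## Appendix F: Proofs of Corollaries 2 and 3

We need a resistance bound that allows unbounded degrees. Bounds of this kind are standard, and we include a short proof.

**Lemma 4.** *Suppose that, in a simple graph, every set $S$ of at most half the vertices has at least $a|S|$ outgoing edges, where $a>0$. Then all effective resistances are at most a constant $C(a)$.*

*Proof.* Send a unit current between two vertices. Number the vertices in order of decreasing voltage, with the source first and the sink last. Let $k$ be at most half the number of vertices.

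The edges $ij$ with $i\le k<j$ carry nonnegative currents that sum to one, and there are at least $ak$ of them. Since the graph is simple, at most $ak/2$ of them have $j-i\le\sqrt{ak/2}$. Hence $[k,k+1]$ lies in an index interval of length greater than $\sqrt{ak/2}$ over which the voltage drops by at most $2/(ak)$.

Cover the gaps with $K\le k<2K$ by a minimal family of these intervals. No gap is covered more than twice, so the family has $O_a(\sqrt K)$ members. The total drop over these gaps is therefore $O_a(K^{-1/2})$. Sum over $K=1,2,4,\dots$, and argue symmetrically from the sink. ∎

*Proof of Corollary 2.* Each $R_i$ is at most the largest effective resistance in $\mathcal G$ plus $1/K_j$, for any stubborn agent $j$. Also $\kappa=O(d_{\max})$, and deleting the fully stubborn agents removes at most $\kappa$ edges from the boundary of any subset of $V$.

For rings and bounded-degree trees, $R_i=O(n)$. Every induced subgraph has a balanced partition cutting $O(1)$ edges, so $W_{\rm rec}=O(\log n)$. Apply (1) and Theorem 3.

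Grids with $d\ge3$ have bounded effective resistances [22], and $\operatorname{bw}(V)=\Omega(\ell^{d-1})$ by the edge-isoperimetric inequality [23]. Repeatedly halving along the longest side gives $W_{\rm rec}=O(\ell^{d-1})$. Apply (1) and Theorems 2 and 3.

In the remaining four families, every set $S$ of at most half the vertices has $\Omega(|S||\mathcal E|/n)$ outgoing edges. This is immediate for expanders and complete graphs. For the random graphs it holds with high probability: by [24] for small-world graphs, and by a Chernoff and union bound for Erdős–Rényi graphs. In all four families $d_{\max}=o(|\mathcal E|)$; for small-world graphs, see [1]. Thus $\operatorname{bw}(V)=\Omega(|\mathcal E|)$, and Lemma 4 gives $R_i=O(1)$. Since $W_{\rm rec}\le|\mathcal E|$, we obtain $T=O(|\mathcal E|)$ and $\log T_\delta=\Theta(|\mathcal E|)$. ∎

*Proof of Corollary 3.* Here $R$, $\kappa$ and $w_{\max}$ are bounded, and $T=O(n)$. Theorem 1 gives the second assertion when $c_2$ is large.

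For the first assertion, let $\gamma$ be the second smallest Laplacian eigenvalue of $\mathcal G$. It is $\Omega(1)$ for expanders and $\Theta(n^{-2/d})$ for grids. By interlacing, the second smallest eigenvalue of $L$ is at least $\gamma$. Take $U=V$ and $t=\min\{\gamma/2,\operatorname{bw}(V)/n\}$. Then
$$tn=\Omega(n^{1/3}),\qquad\Gamma(t)\le\tfrac12\log(4tnR)=O(\log n).$$
If $c_1$ is small enough, then $\zeta\ge n^{-1/20}$ for large $n$. Lemma 3 applies and gives $T_\delta\ge\exp(n^{1/4})$. ∎
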